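\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{A sharp convergence factor for the nonlinear Arnoldi method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the nonlinear Arnoldi method, the subspace accelerated form of residual inverse iteration, for the problem $M(\lambda)v=0$, where $M$ is a holomorphic Fredholm operator function on a Hilbert space. The method is run in exact arithmetic, with a fixed shift $\sigma$ and without restarts. We assume that the projections of $M(\sigma)$ have uniformly bounded inverses, which is automatic for coercive $M(\sigma)$ and for harmonic projection. Suppose that the selected Ritz values converge to a point $\lambda$ of the domain, and that the essential spectrum of $M(\sigma)^{-1}M(\lambda)$ has a Krylov convergence factor $q<1$. We prove that $\lambda$ is an eigenvalue, and that the smallest residual decays with a factor of at most $q^{2/(a+g)}$, where $a$ and $g$ are the algebraic and geometric multiplicities. This is best possible for every Jordan structure. We also obtain global results. Under a G{\aa}rding inequality, for any start and any selection of Ritz pairs, only $O(\log(1/\eps))$ steps have both a Ritz value in a given compact set and a residual above $\eps$. If the singular values of $M(\mu)-M(\sigma)$ decay algebraically, locally uniformly in $\mu$, the corresponding rate is factorial. The proofs combine the remainder in Keldysh's theorem with perturbation determinants.
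\end{abstract}

\section{Introduction}\label{sec:intro}

Iterations with a fixed shift are attractive for large eigenvalue problems, since one factorization serves for all steps. In practice they are usually accelerated, by keeping every correction in a search space and projecting the problem onto that space. For a linear eigenvalue problem the result is a Krylov method, and polynomial approximation explains its convergence. For a nonlinear problem the search space depends on all earlier eigenvalue approximations, and this explanation is lost.

We consider the nonlinear eigenvalue problem (NEP)
\begin{equation}\label{eq:nep}
M(\lambda)v=0,\qquad v\neq0 .
\end{equation}
Here $M$ is holomorphic on a connected open set $\Omega\subset\CC$, and its values are bounded Fredholm operators on an infinite-dimensional separable complex Hilbert space $\HH$. This covers weak formulations of elliptic boundary value problems. As for GMRES, an operator setting is the natural one for convergence factors, since in $\CC^n$ the search space is exhausted after $n$ steps. Matrices are discussed in Remark~\ref{rem:matrices}. We fix a shift $\sigma\in\Omega$ such that
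\[
A:=M(\sigma)
\]
is invertible. The eigenvalues are then isolated and have finite multiplicity.

Residual inverse iteration \cite{Neumaier} corrects an approximate eigenpair $(\mu,x)$ with the vector $A^{-1}M(\mu)x$. The nonlinear Arnoldi method of Voss \cite{Voss}, stated in Algorithm~\ref{alg:NA}, adds this vector to a search space. By a \emph{run} we mean any finite or infinite sequence of steps of the algorithm with nonzero residuals. The choice among the Ritz pairs is arbitrary unless we say otherwise.

\begin{algorithm}[ht]
\caption{Nonlinear Arnoldi method (fixed shift, no restarts)}\label{alg:NA}
\SetKwInOut{Input}{input}
\Input{A shift $\sigma$ and a finite-dimensional space $V_1\neq\{0\}$}
\For{$k=1,2,\dots$}{
Select a Ritz pair $(\mu_k,x_k)\in\Omega\times V_k$, i.e., $\|x_k\|=1$ and $r_k:=M(\mu_k)x_k\perp V_k$\\
Stop if $r_k=0$\\
Set $V_{k+1}=V_k+\spn\{A^{-1}r_k\}$
}
\end{algorithm}

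We write $P_X$ for the orthogonal projector onto a closed subspace $X$, and $[T]_X=P_XT|_X$ for the projection of an operator $T$. Our basic assumption is that the projected problems stay uniformly nonsingular at the shift:
\begin{equation}\label{eq:S}
\|A\|\,\|[A]_{V_k}^{-1}\|\le\beta\quad\text{for all }k. \tag{S}
\end{equation}
Some condition of this kind is needed, since the space stops growing if $\mu_k=\sigma$. Condition \eqref{eq:S} holds in every run if $A$ is coercive, i.e., if $|\ip{Ay}{y}|\ge c\|y\|^2$ with $c>0$. It also holds, for every shift, if we use the harmonic projection $r_k\perp AV_k$. That variant is Algorithm~\ref{alg:NA} applied to $A^*M$, whose value at $\sigma$ is positive definite.

The convergence factor involves two quantities. For a compact set $S\subset\CC$ let
\begin{equation}\label{eq:q}
q(S):=\inf\Big\{\max_{\zeta\in S}|p(\zeta)|^{1/\deg p}:\ p\text{ a nonconstant polynomial},\ p(0)=1\Big\}.
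\end{equation}
This is the classical convergence factor of Krylov methods for linear systems \cite{DTT,Nevanlinna}. It is less than one exactly when $0$ lies in the unbounded component of $\CC\setminus S$. In that case $\log(1/q(S))$ is the value at $0$ of the Green function of this component with pole at infinity. The relevant set for us is the essential spectrum of $M(\sigma)^{-1}M(\lambda)$,
\[
\Sigma(\lambda):=\{\zeta\in\CC:\ M(\lambda)-\zeta M(\sigma)\text{ is not Fredholm}\},\qquad q(\lambda):=q(\Sigma(\lambda)).
\]
The second quantity is the mean of the algebraic and geometric multiplicities,
\[
\omega(\lambda):=\tfrac12\big(a(\lambda)+g(\lambda)\big).
\]
We set $a(\lambda)=\omega(\lambda)=0$ if $\lambda$ is not an eigenvalue.

Under assumption \eqref{eq:S} we obtain the following results.
\begin{itemize}
\item If $\mu_k\to\lambda\in\Omega$ and $q(\lambda)<1$, then $\lambda$ is an eigenvalue and
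\[
\limsup_{k\to\infty}\Big(\min_{j\le k}\|r_j\|\Big)^{1/k}\le q(\lambda)^{1/\omega(\lambda)} .
\]
No symmetry or coercivity of $M(\lambda)$ is required, the eigenvalue may be defective, and the shift may be far away from it (Section~\ref{sec:factor}).
\item Suppose that $M$ satisfies a G{\aa}rding inequality. In every run, at most $O(\log(1/\eps))$ steps have a Ritz value in a given compact set and a residual above $\eps$. The leading constant is an explicit sum over the eigenvalues in the set (Section~\ref{sec:count}).
\item Under the same inequality, a run that always selects the Ritz value nearest to the previous one either leaves every compact subset of $\Omega$ or converges to an eigenvalue. From a sufficiently rich starting space \eqref{eq:S} is automatic, and all eigenvalues in a compact region are found by expanding with unconverged Ritz pairs (Section~\ref{sec:all}).
\item If the singular values of $M(\mu)-M(\sigma)$ are $O(n^{-\alpha})$ locally uniformly, then the residuals of the steps with Ritz values in a compact set, sorted by size, decay at a factorial rate (Section~\ref{sec:super}).
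\item The factor $q^{1/\omega}$ cannot be lowered, for any Jordan structure and any Jordan arc or curve $\Sigma$ with $q(\Sigma)<1$. In particular, a single Jordan chain of length $m$ costs, in the worst case, $(m+1)/2$ times as many steps as a simple eigenvalue (Section~\ref{sec:sharp}).
\end{itemize}

The unaccelerated iteration is well understood near simple eigenvalues. Its convergence factor was computed by Jarlebring and Michiels \cite{JM}. Jarlebring, Koskela and Mele \cite{JKM} identified it as a quasi-Newton method, and bounded the factor in terms of the neighboring eigenvalues and the remainder in Keldysh's theorem. They name the nonlinear Arnoldi method as an extension that their analysis does not reach. That question and their use of the remainder are our starting point. Single-vector methods at multiple eigenvalues were studied by Szyld and Xue \cite{SX}. Linear convergence of related iterations based on contour integrals was recently proved in \cite{KLRSS}.

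The nonlinear Arnoldi method is part of standard software \cite{CR}, but we know of no earlier convergence rate for it on general NEPs. The analysis of Jia and Zheng \cite{JZ} and the Galerkin theory of Karma \cite{Karma} concern the extraction of eigenpairs from subspaces that are assumed to become accurate. For linear problems the closest relatives are the residual Arnoldi method \cite{LS} and the generalized Davidson method. For the latter, convergence \cite{CPS} and the effect of subspace acceleration \cite{Ovt} have been analyzed in the Hermitian case.

Two ideas in our proofs come from elsewhere. Moret \cite{Moret} used determinants to prove superlinear convergence of GMRES. Estimating the zeros of a perturbation determinant by complex analysis is a standard way to count eigenvalues of non-selfadjoint operators; see, e.g., \cite{DHK}. We use it in the opposite direction. A run of $k$ steps produces a perturbation of Keldysh's remainder with a $k$-fold eigenvalue at zero. Such a perturbation must be exponentially large, and this forces a residual to be exponentially small.

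\section{A linear reformulation of the iteration}\label{sec:reform}

We write $yw^*$ for the operator $x\mapsto\ip{x}{w}y$, and $u_j:=r_j/\|r_j\|$ for the normalized residuals. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the number of steps or on the tolerance $\eps$.

\subsection{Biorthogonality of the residuals}

The residuals are in general not mutually orthogonal. Assumption \eqref{eq:S} provides a substitute. The operator
\[
Q_k:=A\,[A]_{V_k}^{-1}P_{V_k}
\]
is the projector onto $AV_k$ along $V_k^\perp$, and $\|Q_k\|\le\beta$. Since $r_j\perp V_j$ and $r_j\in AV_{j+1}$,
\begin{equation}\label{eq:Q}
Q_ku_j=0\quad(k\le j),\qquad Q_ku_j=u_j\quad(k>j).
\end{equation}
Part (b) of the next lemma is an argument of Gurarii and Gurarii \cite{GG}.

\begin{lemma}[Dual vectors]\label{lem:dual}
Suppose \eqref{eq:S} holds.
\begin{enumerate}
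\item[(a)] The vectors $w_j:=(Q_{j+1}-Q_j)^*u_j$ satisfy $\ip{u_i}{w_j}=\delta_{ij}$, $\|w_j\|\le2\beta$ and $w_j\perp AV_j$.
\item[(b)] Let $y_1,\dots,y_n$ be unit vectors that are linear combinations of residuals, such that all steps used in $y_i$ precede those used in $y_{i+1}$. If $|\ip{y_i}{e}|\ge\delta>0$ for all $i$ and one unit vector $e$, then $n$ is bounded in terms of $\beta$ and $\delta$. In particular, $u_j$ tends weakly to zero in an infinite run.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:Q} and from $Q_{j+1}=Q_j=I$ on $AV_j$.

For (b), let $y$ and $y'$ be combinations of earlier and later residuals, respectively. Then $y$ is in the range and $y'$ in the kernel of some $Q_k$. Hence $|\ip{y}{y'}|\le\kappa\|y\|\|y'\|$ with $\kappa=(1-\beta^{-2})^{1/2}<1$, and $\|y+y'\|^2\le(1+\kappa)(\|y\|^2+\|y'\|^2)$. Multiply the $y_i$ by phases so that $\ip{y_i}{e}\ge\delta$. If $2^l\le n$, repeated halving gives
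\[
4^l\delta^2\le\|y_1+\dots+y_{2^l}\|^2\le 2^l(1+\kappa)^l,
\]
which bounds $l$.
\end{proof}

\subsection{Ritz vectors and Keldysh's remainder}

Let $D\subset\Omega$ be compact. Take a canonical system of Jordan chains at each eigenvalue in $D$, and number all these chains by $i$. Chain $i$ belongs to the eigenvalue $\lambda_i$, has length $m_i$, and consists of the vectors $v_{i0},\dots,v_{i,m_i-1}$. The eigenvectors $v_{i0}$ that belong to the same eigenvalue are linearly independent. Keldysh's theorem \cite[Theorem~1.6.5]{MM} states that, with suitable left Jordan chains $\tilde v_{il}$,
\begin{equation}\label{eq:keldysh}
M(\mu)^{-1}=\sum_i\ \sum_{l,l'\ge0,\ l+l'<m_i}(\mu-\lambda_i)^{l+l'-m_i}\,v_{il}\tilde v_{il'}^*+R(\mu),
\end{equation}
where the remainder $R$ is holomorphic in a neighborhood of $D$. We put
\[
a(D):=\sum_im_i=\sum_{\lambda\in D}a(\lambda),\qquad
\omega(D):=\sum_i\frac{m_i+1}{2}=\sum_{\lambda\in D}\omega(\lambda).
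\]
By \eqref{eq:keldysh}, and by continuity at the eigenvalues,
\begin{equation}\label{eq:param}
I-R(\mu)M(\mu)\quad\text{and}\quad I-M(\mu)R(\mu)\quad\text{have rank at most }a(D).
\end{equation}

The exponent $1/\omega$ comes from the following estimate, which shows that the later vectors of a Jordan chain contribute little to an approximate eigenvector.

\begin{lemma}[Approximate eigenvectors]\label{lem:approx}
Let $\mu\in D$, $\|x\|=1$ and $r=M(\mu)x\neq0$. Then
\begin{equation}\label{eq:approx}
x=R(\mu)r+\sum_i\sum_{l=0}^{m_i-1}c_{il}v_{il},\qquad |c_{il}|\le C\|r\|^{l/m_i},
\end{equation}
where $C$ depends only on $M$ and $D$.
\end{lemma}
\begin{proof}
Note that $\|r\|\le C$. Suppose first that $\mu$ is not an eigenvalue, and put $\delta_i=\mu-\lambda_i$. Applying \eqref{eq:keldysh} to $r$ gives the expansion with
$c_{il}=\sum_{l'<m_i-l}\delta_i^{\,l+l'-m_i}\ip{r}{\tilde v_{il'}}$. This formula shows that
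\begin{equation}\label{eq:cil}
|c_{il}-\delta_i^{\,l}c_{i0}|\le C\|r\|,\qquad|\delta_i^{m_i}c_{i0}|\le C\|r\|.
\end{equation}
We claim that $|c_{i0}|\le C$. This follows from \eqref{eq:cil} if $\mu$ is outside a fixed small neighborhood of $\lambda_i$. If $\mu$ is in such a neighborhood of an eigenvalue $\lambda$, then \eqref{eq:cil} gives
\[
x=\sum_{i:\lambda_i=\lambda}c_{i0}\big(v_{i0}+O(|\mu-\lambda|)\big)+O(\|r\|),
\]
and the claim follows from the linear independence of these $v_{i0}$. Therefore
\[
|\delta_i^{\,l}c_{i0}|=|c_{i0}|^{1-l/m_i}\,|\delta_i^{m_i}c_{i0}|^{l/m_i}\le C\|r\|^{l/m_i},
\]
and \eqref{eq:cil} yields \eqref{eq:approx}. The argument is uniform in a neighborhood of $D$. If $\mu$ is an eigenvalue, we apply it to the same $x$ at points tending to $\mu$, and pass to a subsequence along which the coefficients converge.
\end{proof}

\begin{lemma}[Linear reformulation]\label{lem:Y}
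Suppose \eqref{eq:S} holds. Let $0<\eps\le1$, and let $J$ be a set of $k\ge1$ steps with $\mu_j\in D$ and $\|r_j\|\ge\eps$. There is an operator of the form $Y=\sum_{j\in J}y_jw_j^*$ such that
\begin{equation}\label{eq:linear}
\big(R(\mu_j)+Y\big)u_j=x_j/\|r_j\|,\qquad j\in J.
\end{equation}
It is a sum of $a(D)$ operators $Y_{il}$ of rank at most one, and for all $b\ge1$
\begin{equation}\label{eq:Ybound}
\prod_{i,l}\big(1+b\|Y_{il}\|\big)\le(Cbk)^{a(D)}\eps^{-\omega(D)} .
\end{equation}
The constant depends only on $M$, $D$ and $\beta$.
\end{lemma}
\begin{proof}
Let $c^{(j)}_{il}$ be the coefficients in \eqref{eq:approx} for $(\mu_j,x_j)$, and put
$Y_{il}=\sum_{j\in J}\|r_j\|^{-1}c^{(j)}_{il}\,v_{il}w_j^*$.
Lemma~\ref{lem:dual}(a) gives \eqref{eq:linear} and $\|Y_{il}\|\le Ck\,\eps^{-(1-l/m_i)}$. Finally, $\sum_{l=0}^{m-1}(1-l/m)=(m+1)/2$.
\end{proof}

\subsection{Two estimates for determinants}

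For a polynomial $p$ of degree $n\ge1$ with $p(0)=1$, and for $0<\theta<1$, we define
\begin{equation}\label{eq:Z}
Z:=\{z\in\CC\cup\{\infty\}:\ |p(1/z)|\ge\theta^n\}.
\end{equation}
This is a proper compact subset of the Riemann sphere, and $0$ and $\infty$ are interior points.

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[(a)] If $E_1,\dots,E_N$ have rank at most one, then
\[
|\det(I+E_1+\dots+E_N)|\le\prod_\nu(1+\|E_\nu\|).
\]
\item[(b)] If $d$ is holomorphic near $Z$ and vanishes to order at least $k$ at $0$, then $\max_{\partial Z}|d|\ge\theta^{-k}|d(\infty)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $E_\nu=f_\nu h_\nu^*$. The determinant is the sum of all principal minors of the matrix $(\ip{f_\nu}{h_{\nu'}})$, the empty one included. By the Cauchy--Schwarz and Hadamard inequalities for Gram determinants, the minor with index set $S$ has modulus at most $\prod_{\nu\in S}\|f_\nu\|\|h_\nu\|$. For (b), apply the maximum principle to $d(z)^np(1/z)^k$, which is holomorphic near $Z$.
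\end{proof}

By the singular value decomposition, a summand of bounded rank and bounded norm contributes only a constant factor in (a).

\section{Convergence factor analysis}\label{sec:factor}

We first prove an inequality that holds after every step.

\begin{proposition}[Residual bound]\label{prop:main}
Let $D\subset\Omega$ be a closed disk with center $\lambda$ that contains no eigenvalue except possibly $\lambda$, and let $q(\lambda)<\theta<1$. Suppose a run satisfies \eqref{eq:S} and $\mu_1,\dots,\mu_k\in D$. Then $\eps_k:=\min\{1,\|r_1\|,\dots,\|r_k\|\}$ satisfies
\begin{equation}\label{eq:main}
\eps_k^{\,\omega(\lambda)}\le C\,k^{a(\lambda)}\,\theta^k\prod_{j=1}^k\big(1+C|\mu_j-\lambda|\big),
\end{equation}
where $C$ depends only on $M$, $\sigma$, $D$, $\theta$, $\beta$ and $\dim V_1$.
\end{proposition}
\begin{proof}
Choose $p$ of degree $n\ge1$ with $p(0)=1$ and $|p|<\theta^n$ on $\Sigma(\lambda)$. Let $Z$ be given by \eqref{eq:Z}, and let $\zeta_0$ be a root of $p$.

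We first construct a reference operator. The operator $T=M(\lambda)A^{-1}$ has essential spectrum $\Sigma(\lambda)$. By the maximum principle, the closed set $U=\{\zeta:|p(\zeta)|\ge\theta^n\}$ lies in the unbounded component of $\CC\setminus\Sigma(\lambda)$. By the analytic Fredholm theorem, the spectrum of $T$ in $U$ consists of finitely many eigenvalues of finite algebraic multiplicity. Let $\Pi$ be their Riesz projector. Then $T(I-\Pi)+\zeta_0\Pi$ has no spectrum in $U$. Since $0\in U$, it has an inverse $B$, and
\[
\|(z-B)^{-1}\|\le C,\qquad z\in Z\cap\CC .
\]
By \eqref{eq:param}, both $B$ and $AR(\lambda)$ invert $T$ up to operators of finite rank. Hence $F:=AR(\lambda)-B$ has finite rank. Neither $B$ nor $F$ depends on the run.

Now take $Y$ from Lemma~\ref{lem:Y} with $J=\{1,\dots,k\}$ and $\eps=\eps_k$, and set
\[
E:=F-AR(\lambda)Q_1+AY+\sum_{j=1}^kA\big(R(\mu_j)-R(\lambda)\big)u_jw_j^* .
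\]
On $AV_1$ we have $Q_1=I$, and all $w_j^*$ vanish, so $B+E=0$ there. Since $Q_1u_j=0$, equation \eqref{eq:linear} gives
\[
(B+E)u_j=Ax_j/\|r_j\|\in AV_j,\qquad j=1,\dots,k.
\]
Moreover, $AV_{j+1}=AV_j\dotplus\spn\{u_j\}$. Thus $AV_{k+1}$ is an invariant subspace of dimension greater than $k$ on which $B+E$ is nilpotent.

The perturbation determinant
\[
d(z):=\det\big(I-(z-B)^{-1}E\big)
\]
is holomorphic near $Z$, and $d(\infty)=1$. By the Weinstein--Aronszajn formula \cite[Section~IV.6]{Kato}, its order of vanishing at the point $0$, which is outside the spectrum of $B$, equals the algebraic multiplicity of $0$ as an eigenvalue of $B+E$. This order is therefore at least $k$, and Lemma~\ref{lem:det}(b) gives $\max_{\partial Z}|d|\ge\theta^{-k}$.

We bound $d$ from above by Lemma~\ref{lem:det}(a). The first two terms of $E$ have bounded rank and norm, the third is covered by \eqref{eq:Ybound}, and the $j$th term of the sum has norm at most $C|\mu_j-\lambda|$. Hence
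\[
\theta^{-k}\le\max_{\partial Z}|d|\le C\,k^{a(\lambda)}\eps_k^{-\omega(\lambda)}\prod_{j=1}^k\big(1+C|\mu_j-\lambda|\big).\qedhere
\]
\end{proof}

\begin{theorem}[Convergence factor]\label{thm:factor}
Suppose an infinite run of Algorithm~\ref{alg:NA} satisfies \eqref{eq:S} and $\mu_k\to\lambda\in\Omega$, where $q(\lambda)<1$. Then $\lambda$ is an eigenvalue of \eqref{eq:nep}, and
\begin{equation}\label{eq:factor}
\limsup_{k\to\infty}\Big(\min_{j\le k}\|r_j\|\Big)^{1/k}\le q(\lambda)^{2/(a(\lambda)+g(\lambda))} .
\end{equation}
\end{theorem}
\begin{proof}
Choose $D$ and $\theta$ as in Proposition~\ref{prop:main}. By taking a later $V_k$ as the starting space, we may assume that all $\mu_j$ lie in $D$. The right-hand side of \eqref{eq:main} is $\theta^ke^{o(k)}$, which tends to zero. If $\lambda$ were not an eigenvalue, the left-hand side would be one. Hence $\omega(\lambda)\ge1$, and \eqref{eq:factor} follows as $\theta$ decreases to $q(\lambda)$.
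\end{proof}

The residual also controls the eigenvalue error. If $m(\lambda)$ is the length of the longest Jordan chain at $\lambda$, then \eqref{eq:keldysh} and $1\le\|M(\mu_j)^{-1}\|\|r_j\|$ give, for $\mu_j$ near $\lambda$,
\begin{equation}\label{eq:everr}
|\mu_j-\lambda|\le C\|r_j\|^{1/m(\lambda)} .
\end{equation}

\begin{remark}[Comparison with residual inverse iteration]
At a simple eigenvalue, the iteration matrix of residual inverse iteration in \cite{JKM,JM} differs from $I-M(\sigma)^{-1}M(\lambda)$ by a term of finite rank. In our setting its spectral radius is thus at least $\max_{\Sigma(\lambda)}|1-\zeta|$, which corresponds to $p(\zeta)=1-\zeta$ in \eqref{eq:q}. Isolated eigenvalues can make it larger still. Subspace acceleration replaces $1-\zeta$ by the best polynomial, and it removes the influence of the isolated eigenvalues on the factor. For $\Sigma(\lambda)=[c,\kappa c]$ we obtain $q(\lambda)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the factor of the conjugate gradient method.
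\end{remark}

\begin{remark}[Sign-changing coefficients]
Let $M(\lambda)$ represent the form $\int\gamma\,\nabla y\cdot\nabla\bar y'-\lambda^2\int y\bar y'$ on $H^1_0$ of a bounded domain. Let $\gamma$ equal a holomorphic function $\gamma_0(\lambda)\notin\{0,-1\}$ in a smooth interior inclusion, and $1$ elsewhere. Up to a compact term, $M(\lambda)=I+(\gamma_0(\lambda)-1)T$, where $T$ is the Poincar\'e variational operator. Its essential spectrum is $\{0,\frac12,1\}$; see, e.g., \cite{BDT}. Hence $\Sigma(\lambda)$ has at most three points, and $q(\lambda)=0$. Theorem~\ref{thm:factor} then gives a superlinear rate even if $\gamma_0(\lambda)<0$, as in a metal, where the G{\aa}rding inequality fails.
\end{remark}

\begin{remark}[Matrices]\label{rem:matrices}
The proof of Proposition~\ref{prop:main} applies in $\CC^n$ with any $p$ and $\theta$. The dimension does not appear in it. Apart from $\beta$ and $\dim V_1$, the constant is determined by $\|A\|$, the data in \eqref{eq:keldysh} and \eqref{eq:approx}, the bound for $(z-B)^{-1}$, and the rank and norm of $F$. The last of these account for the eigenvalues of $M(\sigma)^{-1}M(\lambda)$ that are treated as outliers.
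\end{remark}

\section{Global convergence analysis}\label{sec:global}

We now drop the assumption that the Ritz values converge. They may move between different eigenvalues and different parts of $\Omega$ in any order.

\subsection{The number of steps with a large residual}\label{sec:count}

In this and the next subsection we assume the G{\aa}rding inequality in the form
\begin{equation}\label{eq:G}
M(\mu)\text{ is the sum of a coercive and a compact operator, for every }\mu\in\Omega. \tag{G}
\end{equation}
The essential numerical range $W_e(T)$ is the set of limits of $\ip{Ty_n}{y_n}$ over unit vectors $y_n$ that tend weakly to zero. It is compact and convex, it does not change under compact perturbations, and it contains $0$ if $T$ is not Fredholm \cite{FSW}. With $R$ from \eqref{eq:keldysh}, for any $D$ containing $\lambda$, we define
\[
\hat\Sigma(\lambda):=\{\zeta\in\CC:\ 0\in W_e(A^{-1}-\zeta R(\lambda))\},\qquad\hat q(\lambda):=q(\hat\Sigma(\lambda)).
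\]
This set is an essential numerical range of a pencil in the sense of \cite{BM}. It contains $\Sigma(\lambda)$ by \eqref{eq:param}.

Under \eqref{eq:G} we have $0\notin W_e(R(\lambda))$. Indeed, suppose $\ip{R(\lambda)y_n}{y_n}\to0$ for weakly null unit vectors. Then $y_n'=R(\lambda)y_n$ is weakly null, and $M(\lambda)y_n'-y_n\to0$. Hence $\|y_n'\|\ge c$ for large $n$ and $\ip{M(\lambda)y_n'}{y_n'}\to0$, contrary to \eqref{eq:G}. In the same way, $0\notin W_e(A^{-1})$. Each of these two convex sets thus lies in a sector of angle less than $\pi$. The compact set $\hat\Sigma(\lambda)$ consists of quotients of their elements, so it misses a closed ray from the origin. Therefore
\[
q(\lambda)\le\hat q(\lambda)<1,\qquad\lambda\in\Omega .
\]

\begin{theorem}[Global bound]\label{thm:global}
Suppose \eqref{eq:G} holds, and let $D\subset\Omega$ be compact and $\eta>0$. In every run satisfying \eqref{eq:S}, and for all $0<\eps\le1$,
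\begin{equation}\label{eq:count}
\#\{j:\ \mu_j\in D,\ \|r_j\|\ge\eps\}\le C+\bigg(\eta+\sum_{\lambda\in D}\frac{\omega(\lambda)}{\log(1/\hat q(\lambda))}\bigg)\log\frac1\eps .
\end{equation}
The sum is over the eigenvalues in $D$, and a term with $\hat q(\lambda)=0$ is zero. The constant depends only on $M$, $\sigma$, $D$, $\beta$ and $\eta$. In particular, it does not depend on the starting space.
\end{theorem}
\begin{proof}
Fix any point $\lambda\in D$ and a closed disk $D_0\subset\Omega$ with center $\lambda$ that contains no eigenvalue except possibly $\lambda$. Let $R$ be the remainder for $D_0$, and let $\hat q(\lambda)<\theta<1$. Suppose $J$ is a set of $k\ge1$ steps with $|\mu_j-\lambda|\le\delta$ and $\|r_j\|\ge\eps$, where $\delta$ is at most the radius of $D_0$. We shall show that
\begin{equation}\label{eq:local}
\eps^{\omega(\lambda)}\le C\,k^{a(\lambda)}\theta^k(1+C\delta)^k,
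\end{equation}
with $C$ independent of $\delta$. This implies the theorem. Indeed, given $\theta'\in(\theta,1)$, the right-hand side is at most $C\theta'^k$ for small $\delta$, so that $k\le C+\omega(\lambda)\log(1/\eps)/\log(1/\theta')$. We take $\theta'$ close to $\hat q(\lambda)$, cover $D$ by finitely many of the resulting disks, and add the bounds.

Choose $p$ of degree $n\ge1$ with $p(0)=1$ and $|p|<\theta^n$ on $\hat\Sigma(\lambda)$. Let $Z$ be given by \eqref{eq:Z}, and put $L(z)=zA^{-1}-R(\lambda)$.

\emph{Step 1: coercivity in finite codimension.} There is a closed subspace $\HH_0$ of finite codimension $s$, independent of the run, such that
\begin{equation}\label{eq:H0}
|\ip{L(z)y}{y}|\ge c(1+|z|)\|y\|^2,\qquad y\in\HH_0,\ z\in Z\cap\CC .
\end{equation}
Otherwise we could find orthonormal vectors $y_l$ and points $z_l\to z\in Z$ with $\ip{L(z_l)y_l}{y_l}/(1+|z_l|)\to0$. For $z=\infty$ this gives $0\in W_e(A^{-1})$, for $z=0$ it gives $0\in W_e(R(\lambda))$, and otherwise it gives $1/z\in\hat\Sigma(\lambda)$. All three are impossible.

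Let $P=I-P_{\HH_0}$. Letting $z\to\infty$ in \eqref{eq:H0} shows that $A^{-1}$ is coercive on $\HH_0$. Hence there is $\delta_0>0$ such that
\begin{equation}\label{eq:cone}
|\ip{A^{-1}y}{y}|\ge c\|y\|^2\quad\text{whenever }\|Py\|\le\delta_0\|y\| .
\end{equation}

\emph{Step 2: deleting a bounded number of steps.} We go through $J$ in increasing order and collect the steps into a group, as long as $\|Py\|\le\delta_0\|y\|$ holds on the span of its residuals. We delete the first step that violates this, and then start a new group. Each deletion yields a unit vector $y$, built from the group and the deleted step, with $\|Py\|>\delta_0$. Such a vector satisfies $|\ip{y}{e}|>\delta_0/\sqrt s$ for one of the $s$ vectors $e$ in a fixed orthonormal basis of $\HH_0^\perp$. By Lemma~\ref{lem:dual}(b), the numbers of deletions and of groups are bounded by a constant. It therefore suffices to prove \eqref{eq:local} for the remaining steps, which we again call $J$, with $k=\#J$.

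Let $X=\spn\{u_j:j\in J\}$, which has dimension $k$. Since $A^{-1}u_j\in V_{j+1}$, $x_j\in V_j$ and $u_i\perp V_i$,
\begin{equation}\label{eq:tri}
\ip{A^{-1}u_j}{u_i}=0\quad(i>j),\qquad\ip{x_j}{u_i}=0\quad(i\ge j).
\end{equation}
Let $y\in X$ and $f=[A^{-1}]_Xy$, and split $y=\sum_ly^{(l)}$ according to the groups. Taking the inner product of $f$ with $y^{(l)}$ and using \eqref{eq:cone} and \eqref{eq:tri}, we get
\[
c\|y^{(l)}\|\le\|f\|+\|A^{-1}\|\sum_{l'>l}\|y^{(l')}\| .
\]
Since the number of groups is bounded, backward substitution gives
\begin{equation}\label{eq:AX}
\big\|\big([A^{-1}]_X\big)^{-1}\big\|\le C .
\end{equation}

\emph{Step 3: the determinant.} Take $Y$ from Lemma~\ref{lem:Y} for $D_0$ and $J$, and put
\[
E=Y+\sum_{j\in J}\big(R(\mu_j)-R(\lambda)\big)u_jw_j^* .
\]
By \eqref{eq:linear}, $(L(z)-E)u_j=zA^{-1}u_j-x_j/\|r_j\|$. By \eqref{eq:tri}, the matrices with entries $\ip{(L(z)-E)u_j}{u_i}$ and $z\ip{A^{-1}u_j}{u_i}$ are triangular and have the same diagonal. Dividing their determinants by the Gram determinant of the $u_j$ gives
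\[
\det[L(z)-E]_X=z^k\det[A^{-1}]_X .
\]
Let $X_0=X\cap\HH_0$ and $X_1=X\ominus X_0$, so that $\dim X_1\le s$. Fix $z_0\notin Z$, and define on $X=X_0\oplus X_1$
\[
\tilde L(z):=[L(z)]_{X_0}\oplus(z-z_0)I .
\]
By \eqref{eq:H0}, $\|\tilde L(z)^{-1}\|\le C/(1+|z|)$ on $Z\cap\CC$. The difference $[L(z)]_X-\tilde L(z)$ has rank at most $2s$ and norm at most $C(1+|z|)$. The function
\[
d(z):=\frac{z^k\det[A^{-1}]_X}{\det\tilde L(z)}
=\det\Big(I+\tilde L(z)^{-1}\big([L(z)]_X-\tilde L(z)-[E]_X\big)\Big)
\]
is holomorphic near $Z$ and vanishes to order $k$ at $0$. Lemma~\ref{lem:det}(a) and \eqref{eq:Ybound} give
\[
\max_{\partial Z}|d|\le C\,k^{a(\lambda)}\eps^{-\omega(\lambda)}(1+C\delta)^k .
\]
Finally, $1/d(\infty)=\det[A^{-1}]_{X_0}/\det[A^{-1}]_X$. By Jacobi's identity for complementary minors, this is the determinant of the $X_1$ block of the inverse of $[A^{-1}]_X$. Hence $|d(\infty)|\ge c$ by \eqref{eq:AX}, and Lemma~\ref{lem:det}(b) yields \eqref{eq:local}.
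\end{proof}

\subsection{Convergence to one eigenvalue and to all eigenvalues}\label{sec:all}

We use the following theorem of Karma \cite{Karma}; see \cite{Halla} for the fact that \eqref{eq:G} implies its hypotheses. Suppose $M$ satisfies \eqref{eq:G} and is invertible at $\sigma$, and let $X_n$ be finite-dimensional spaces with $P_{X_n}\to I$ strongly. Then the inverses of $[M(\sigma)]_{X_n}$ exist and are uniformly bounded for large $n$. Moreover, if $D\subset\Omega$ is compact and has no eigenvalue on its boundary, then for large $n$ the space $X_n$ has exactly $a(D)$ Ritz values in $D$, counted with algebraic multiplicity.

\begin{corollary}[Arbitrary start]\label{cor:one}
Suppose \eqref{eq:G} holds. Consider an infinite run that satisfies \eqref{eq:S}, and in which $\mu_{k+1}$ is always a Ritz value nearest to $\mu_k$. Then either $\mu_k$ eventually leaves every compact subset of $\Omega$, or it converges to an eigenvalue $\lambda$, with $r_k\to0$ and with the bound \eqref{eq:factor}. If this eigenvalue is simple, then
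\[
\limsup_{k\to\infty}\big(\|r_k\|+|\mu_k-\lambda|\big)^{1/k}\le q(\lambda).
\]
\end{corollary}
\begin{proof}
Suppose a subsequence of $\mu_k$ converges to $\lambda\in\Omega$. Its residuals tend to zero by Theorem~\ref{thm:global}. By Lemma~\ref{lem:approx}, a further subsequence of the $x_k$ converges to a unit vector $v$, and $M(\lambda)v=0$.

This vector lies in the closure $V_\infty$ of $\bigcup_kV_k$. The function $[M(\cdot)]_{V_\infty}$ satisfies \eqref{eq:G} and has the eigenvalue $\lambda$. At $\sigma$ it is bounded below by \eqref{eq:S} and has index zero, so it is invertible. Karma's theorem, applied in $V_\infty$, gives Ritz values $\tilde\mu_k$ of $V_k$ with $\tilde\mu_k\to\lambda$. By the selection rule,
\[
|\mu_{k+1}-\lambda|\le2|\mu_k-\lambda|+|\tilde\mu_{k+1}-\lambda| .
\]
For small $\delta$, the annulus $\delta\le|\mu-\lambda|\le3\delta$ contains no eigenvalue. Residuals are bounded below there, so by Theorem~\ref{thm:global} it is visited in only finitely many steps. Hence, for large $k$, $|\mu_k-\lambda|<\delta$ implies $|\mu_{k+1}-\lambda|<\delta$. Thus $\mu_k\to\lambda$. Now Theorem~\ref{thm:global} gives $r_k\to0$, and Theorem~\ref{thm:factor} gives \eqref{eq:factor}.

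If $\lambda$ is simple, Lemma~\ref{lem:approx} gives $x_j=c_jv+R(\mu_j)r_j$ for large $j$, with $|c_j|\to1$. For $k>j$ the vector $u_k$ is orthogonal to $x_j$ and $x_k$, so
\[
\|r_k\|\ip{R(\mu_k)u_k}{u_k}=(c_k/c_j)\ip{R(\mu_j)r_j}{u_k}.
\]
Since $u_k$ tends weakly to zero and $0\notin W_e(R(\lambda))$, we get $\|r_k\|\le C\|r_j\|$ for all $k>j\ge j_0$. The last claim now follows from \eqref{eq:factor} and \eqref{eq:everr}.
\end{proof}

The next result assumes neither \eqref{eq:S} nor the existence of Ritz values. One may think of $W_n$ as a finite element space on a coarse mesh.

\begin{corollary}[All eigenvalues with one factorization]\label{cor:all}
Suppose \eqref{eq:G} holds. Let $D\subset\Omega$ be compact with no eigenvalue on its boundary, and let $W_n$ be finite-dimensional spaces with $P_{W_n}\to I$ strongly. There is $n_0$ such that the following holds for all $n\ge n_0$ and all sufficiently small $\eps$.

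Start with $V_1\supset W_n$, and select a Ritz pair with $\mu_k\in D$ and $\|r_k\|\ge\eps$ as long as there is one. Then the number of steps is at most the right-hand side of \eqref{eq:count}. In the final space, each eigenvalue $\lambda\in D$ has exactly $a(\lambda)$ Ritz values within distance $C\eps^{1/m(\lambda)}$, and there are no other Ritz values in $D$.
\end{corollary}
\begin{proof}
Choose disjoint closed disks $D_\lambda\subset D$ around the eigenvalues. There are $n_0$ and $\beta$ such that every finite-dimensional $V\supset W_n$ with $n\ge n_0$ satisfies the bound in \eqref{eq:S}, has $a(\lambda)$ Ritz values in each $D_\lambda$, and has no others in $D$. Otherwise there would be spaces $X_l\supset W_{n_l}$, with $n_l\ge l$, for which this fails with $\beta=l$. Since $P_{X_l}\to I$ strongly, that contradicts Karma's theorem. Now Theorem~\ref{thm:global} bounds the number of steps. At the end all Ritz pairs with values in $D$ have residuals below $\eps$, and \eqref{eq:everr} applies.
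\end{proof}

\subsection{Superlinear convergence}\label{sec:super}

In many applications the eigenvalue enters only through terms of lower order, so that $M(\mu)-M(\sigma)$ is compact. Then $\Sigma(\lambda)=\{1\}$ and $q(\lambda)=0$. We quantify this case in terms of the singular values $s_n$. For a second order elliptic problem in $H_0^1$ of a bounded domain in $\mathbb{R}^d$, with the eigenvalue in a bounded coefficient of order zero, the hypothesis below holds with $\alpha=2/d$. Assumption \eqref{eq:G} is not needed.

\begin{theorem}[Factorial rate]\label{thm:super}
Suppose that $s_n(M(\mu)-M(\sigma))=O(n^{-\alpha})$ locally uniformly in $\Omega$, with $\alpha>0$, and let $D\subset\Omega$ be compact. If a run satisfies \eqref{eq:S} and has $k$ steps with $\mu_j\in D$ and $\|r_j\|\ge\eps$, where $0<\eps\le1$, then
\[
\eps^{\omega(D)}\le k^{-(\alpha-o(1))k} .
\]
The term $o(1)$ tends to zero as $k\to\infty$, and depends only on $M$, $\sigma$, $D$ and $\beta$.
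\end{theorem}
\begin{proof}
Put $K(\mu):=AR(\mu)-I=(A-M(\mu))R(\mu)-(I-M(\mu)R(\mu))$. This function is holomorphic near $D$, and by \eqref{eq:param} it satisfies $s_n(K(\mu))\le Cn^{-\alpha}$ there.

We first approximate the ranges of all $K(\mu)$ by one space. Cover $D$ by finitely many disks whose closed concentric doubles lie in that neighborhood. On each disk, interpolate $K$ by a polynomial at $N=\lceil\alpha\log_2k\rceil$ equidistant boundary points. On the disk the error is at most $C2^{-N}$, and the Lagrange basis polynomials have modulus at most one. Let $W$ be spanned by the first $n=\lceil k/\log^2k\rceil$ left singular vectors of $K$ at all the nodes. Then
\[
\dim W=O(k/\log k),\qquad
\sup_{\mu\in D}\|(I-P_W)K(\mu)\|\le\delta:=C(2^{-N}+Nn^{-\alpha})=k^{-\alpha+o(1)} .
\]

Let $J$ be the set of the $k$ steps, take $Y$ from Lemma~\ref{lem:Y}, and put
\[
E=AY+\sum_{j\in J}K(\mu_j)u_jw_j^* .
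\]
Then $E=\sum_{j\in J}(Eu_j)w_j^*$, and $Eu_j=Ax_j/\|r_j\|-u_j$ by \eqref{eq:linear}. Since $w_i\perp AV_j$ for $i\ge j$, the matrix $(\ip{Eu_j}{w_i})$ is triangular with diagonal entries $-1$. Therefore $\det(I-zE)=(1+z)^k$.

We split the sum in $E$ by $I=P_W+(I-P_W)$. The first part has rank at most $\dim W$ and norm at most $Ck$. The second consists of $k$ terms of rank at most one and norm at most $2\beta\delta$. For large $k$ we have $\delta\le1$, and Lemma~\ref{lem:det}(a) and \eqref{eq:Ybound} with $z=1/\delta$ give
\[
\delta^{-k}\le(Ck/\delta)^{a(D)+\dim W}(1+2\beta)^k\,\eps^{-\omega(D)}=e^{O(k)}\eps^{-\omega(D)} .\qedhere
\]
\end{proof}

\section{Sharpness of the convergence factor}\label{sec:sharp}

The exponent $2/(a+g)$ came from an interpolation inequality in Lemma~\ref{lem:approx}. We now show that it is the true worst case, by constructing problems on which a run can be written down explicitly.

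\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Sigma$ be a Jordan arc or a Jordan curve such that $0$ lies in the unbounded component of $\CC\setminus\Sigma$. Let $m_1,\dots,m_g$ be positive integers with sum $a$, and let $0<\rho_0<q(\Sigma)^{2/(a+g)}$. Then there are a problem \eqref{eq:nep} and a shift $\sigma$ with the following properties.
\begin{enumerate}
\item[(a)] $M(\sigma)$ is coercive, $0$ is an eigenvalue with Jordan chains of lengths $m_1,\dots,m_g$, and $\Sigma(0)=\Sigma$.
\item[(b)] There is an infinite run with $\dim V_1=g$, $\mu_k\to0$, and $\|r_k\|\ge c\rho_0^k$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $q=q(\Sigma)\in(0,1)$. We first treat one chain of length $m$. For $0<\eta<1/m$, define $\rho,\nu\in(0,1)$ by
\[
\rho^{\,(m+1)/2-\eta(m-1)/2}=q,\qquad\nu^m=\rho^{1+\eta}.
\]
Then $\rho\to q^{2/(m+1)}$ as $\eta\to0$. The numbers $b_l:=\rho\nu^{-l}$, $l=0,\dots,m-1$, are distinct, lie in $(0,1)$, and have product $q$.

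\emph{A Toeplitz operator.} Let $G$ be the component of the complement of $1/\Sigma$ in the Riemann sphere that contains $0$ and $\infty$. By the conformal invariance and symmetry of the Green function, there is a conformal map $\Psi$ from the exterior of the unit disk onto $G$ with $\Psi(\infty)=\infty$ and $\Psi(1/q)=0$. By Carath\'eodory's theorem it extends continuously, and it maps the unit circle onto $1/\Sigma$. Put
\[
\phi(z):=\Psi\bigg(\prod_{l=0}^{m-1}\frac{b_l-z}{1-b_lz}\bigg),\qquad|z|\ge1 .
\]
This function has simple poles at the points $1/b_l$ and no other poles, and $\phi(\infty)=\Psi(1/q)=0$. Hence there are constants $\gamma_l$ such that $\phi(z)-\sum_l\gamma_l/(1-b_lz)$ is holomorphic for $|z|>1$, continuous for $|z|\ge1$, and zero at infinity. The Fourier coefficients of $\phi$ on the unit circle therefore satisfy
\begin{equation}\label{eq:fourier}
\hat\phi(i)=\sum_{l=0}^{m-1}\gamma_lb_l^{\,i},\qquad i\ge0 .
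\end{equation}
Let $T=(\hat\phi(i-j))_{i,j\ge1}$, acting on $\ell^2$ with basis $e_1,e_2,\dots$. The essential spectrum of a Toeplitz operator with continuous symbol is the range of the symbol, and every other point with winding number zero is in the resolvent set \cite[Chapter~1]{BS}. So $T$ has essential spectrum $1/\Sigma$, and no spectrum in $G$.

\emph{The problem.} Let $\Lambda=\operatorname{diag}(\nu,\nu^2,\dots)$ and $\sigma>1$, and define
\begin{gather*}
\tau(\mu)=1-\mu/\sigma,\qquad T(\mu)=\tau(\mu)T+(\mu-\Lambda)(\sigma-\Lambda)^{-1},\\
h(\mu)=-\sum_{i\ge1}\sum_{l=0}^{m-1}\mu^l\gamma_lb_l^{\,i}\,e_i,\qquad f=\sum_{i\ge1}(\nu^m/\rho)^ie_i .
\end{gather*}
Both vectors are in $\ell^2$. On $\HH=\CC e_0\oplus\ell^2$ we set
\begin{equation}\label{eq:example}
M(\mu)=\begin{bmatrix}\sigma^{-m}&-\sigma^{-m}f^*\\0&I\end{bmatrix}
\begin{bmatrix}\mu^m&0\\0&T(\mu)^{-1}\end{bmatrix}
\begin{bmatrix}1&0\\-\tau(\mu)h(\mu)&I\end{bmatrix}.
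\end{equation}
To specify the domain, note that $(1-t)T+tI$ is invertible whenever $t/(t-1)\in G$. These $t\in\CC$ form a connected open set that contains $0$ and $1$. Let $O$ be a connected, open, relatively compact subset of it that contains both points. Uniformly for $t\in O$, the operator $T(\sigma t)$ tends in norm to $(1-t)T+tI$ as $\sigma\to\infty$. For large $\sigma$, the function $M$ is therefore holomorphic and Fredholm on $\Omega=\sigma O$, and $\Omega$ contains $\sigma$ and the unit disk.

We have $M(\sigma)=I-\sigma^{-m}e_0f^*$, which is coercive for large $\sigma$. The factorization \eqref{eq:example} shows that $0$ is an eigenvalue with one Jordan chain, of length $m$. Since $\Lambda$ is compact, $M(0)$ is a compact perturbation of $0\oplus T^{-1}$, and so $\Sigma(0)=\Sigma$.

\emph{The run.} We claim that there is a run with $V_k=\spn\{e_0,\dots,e_{k-1}\}$ and $\mu_k=\nu^k$. Put
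\[
y_k=e_0+\tau(\mu_k)\big(h(\mu_k)+\rho^kTe_k\big).
\]
By \eqref{eq:fourier}, for $i\ge k$ the $i$th entry of the vector in parentheses is
\[
\sum_l\gamma_lb_l^{\,i}\big(\rho^kb_l^{-k}-\nu^{kl}\big)=0 .
\]
Thus $y_k\in V_k$. Since $(\mu_k-\Lambda)e_k=0$, we have $T(\mu_k)e_k=\tau(\mu_k)Te_k$. Inserting $y_k$ into \eqref{eq:example} now gives
\[
M(\mu_k)y_k=\sigma^{-m}\big(\nu^{km}-\rho^k\ip{e_k}{f}\big)e_0+\rho^ke_k=\rho^ke_k\perp V_k .
\]
So $(\mu_k,y_k/\|y_k\|)$ is a Ritz pair. Since $M(\sigma)^{-1}e_k\in e_k+\CC e_0$, the next space is $V_{k+1}$, as claimed. As $1\le\|y_k\|\le C$, the residuals satisfy $c\rho^k\le\|r_k\|\le\rho^k$.

\emph{Several chains.} Take the direct sum of these problems for $m_1,\dots,m_g$, with the same $O$ and $\sigma$, and denote their factors by $\rho_1,\dots,\rho_g$. Start from the direct sum of the starting spaces. A Ritz pair of one summand is a Ritz pair of the sum, so we may interleave the $g$ runs. We do so in decreasing order of the numbers $\rho_i^{\,l}$, where $1\le i\le g$ and $l\ge1$. The count of these numbers above a level $\eps$ is $\sum_i\log(1/\eps)/\log(1/\rho_i)+O(1)$. Hence $\mu_k\to0$ and $\|r_k\|\ge c\tilde\rho^{\,k}$, where
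\[
\frac1{\log(1/\tilde\rho)}=\sum_{i=1}^g\frac1{\log(1/\rho_i)}\ \longrightarrow\ \frac{a+g}{2\log(1/q)}\qquad(\eta\to0).
\]
For small $\eta$ we have $\tilde\rho\ge\rho_0$.
\end{proof}

\begin{remark}[Sharpness of the global bounds]
If $\Sigma$ is an interval in $(0,\infty)$, then $T$ is Hermitian positive definite, and we may take $O$ to be a thin neighborhood of $[0,1]$. Then \eqref{eq:G} holds and $\hat\Sigma(0)=\Sigma$. So the weight $\omega(\lambda)$ in \eqref{eq:count} cannot be lowered either.

The exponent $\alpha$ in Theorem~\ref{thm:super} is already attained at a simple eigenvalue of a linear problem. Let $Ke_0=e_0+e_1$ and $Ke_j=(j+1)^{-\alpha}e_{j+1}$ for $j\ge1$. Take $M(\mu)=I-\mu K$, $\sigma=0$ and $V_1=\CC e_0$. Then $\mu_k=1$, the vector $x_k$ is a multiple of $\sum_{j<k}(j!)^{-\alpha}e_j$, and $\|r_k\|\ge c\,(k!)^{-\alpha}$.
\end{remark}

\begin{remark}[A spurious limit]
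The hypothesis $q(\lambda)<1$ cannot be dropped from Theorem~\ref{thm:factor}. Write the bilateral shift on $\ell^2(\mathbb{Z})$ as $e^{\mathrm{i}H}$ with $H$ bounded and Hermitian, and let $M(\mu)=e^{\mathrm{i}(1-\mu)H}$ and $\sigma=1$. This problem has no eigenvalues, and $\Sigma(0)$ is the unit circle. Starting from $V_1=\CC e_0$, there is a run with $\mu_k=0$, $x_k=e_{k-1}$ and $r_k=e_k$ for all $k$.
\end{remark}

\section{Conclusions}

We have determined the worst-case convergence factor of the unrestarted nonlinear Arnoldi method under the stability condition \eqref{eq:S}. At a simple eigenvalue it is the Krylov factor of the essential spectrum of $M(\sigma)^{-1}M(\lambda)$, provided that this factor is below one. Neighboring eigenvalues, and singularities of $M$ between the shift and the eigenvalue, do not enter it. The Jordan structure enters only through the mean of the two multiplicities. Under a G{\aa}rding inequality, or with decaying singular values, the same mechanism bounds the work from any start.

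The results have limits. In general, \eqref{eq:factor} concerns the smallest residual so far. We have proved it for every residual only at simple eigenvalues under \eqref{eq:G}. The constants that govern the initial phase may be large, and from an arbitrary start we do not claim that a prescribed eigenvalue is found. Restarts and changes of the shift destroy the triangular structure on which the proofs rest, and they will need a different argument.

\end{document}
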